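\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cost}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}

\title{An Elementary Hardness Proof for\\ Minimum-cost Causal Effect Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect that observational data leave undetermined can be recovered from experiments, at a price.
Akbari, Etesami and Kiyavash proved that choosing the cheapest sufficient experiments is NP-complete, and at least as hard to approximate as minimum hitting set.
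We give a short proof of this theorem.
Each set to be hit becomes a directed path, and the bidirected edges form a tree of depth two.
The reduction can be verified directly from the definition of identifiability, without hedges, do calculus, or any completeness theorem.
One construction handles vertex cover, hitting set, unit costs, and collections of experiments.
It also raises the inapproximability factor from $(1-o(1))\ln|V|$ to $2^{\log^{1-\epsilon}|V|}$, where $V$ is the set of observed variables.
\end{abstract}

\section{Introduction}
When some common causes are hidden, two causal models with the same graph may agree on all observations and disagree on the effect of an intervention.
Whether this can happen for a given effect is decided by the identification algorithm, which grew out of the work of \citet{tian2002} and was proved complete by \citet{shpitser2006} and \citet{huang2006}.
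The graphical obstructions to identification are known as \emph{hedges}.
\citet{lee2019} and \citet{kivva2022} extended the theory to data gathered from an arbitrary collection of experiments.

\citet{akbari2022,akbari2025} asked how to choose that collection when each intervened variable has a cost.
Their main theorem is that this problem is NP-complete and inherits the inapproximability of minimum hitting set.
They also gave exact and heuristic algorithms, which we do not revisit. Faster ones are due to \citet{elahi2024}.

The only proof of the theorem that we know is that of \citet{akbari2025}.
It passes from collections to single experiments by the completeness theorem of \citet{kivva2022}, and from single experiments to graphs by both directions of the hedge criterion.
A hitting set instance is then encoded by a complete acyclic graph on its elements, together with a gadget for each set.
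The gadget consists of auxiliary vertices of infinite cost, a bidirected path through them, a bidirected star, and directed edges between auxiliary vertices and elements.
Vertex cover is treated with a second gadget, and unit costs with an exchange argument for that gadget.

We keep their plan of building one obstruction per set from a chain of auxiliary vertices.
Our chain is directed, however, and each of its vertices is confounded with exactly one element.
Intervening on an element leaves these vertices unconfounded, so their mechanisms can be divided out of the distribution.
This has the following consequences.
\begin{itemize}[leftmargin=*]
\item The reduction needs no identification theory. One direction is a division, and the other is a pair of parity models. The same pair works for all experiments in a collection, so no preliminary reduction to a single experiment is required.
\item An auxiliary vertex can be given the cost of its element. Infinite costs disappear, and the vertex cover and unit-cost results become special cases.
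\item The proof never uses that the chains are disjoint. Letting them overlap gives a super-logarithmic inapproximability bound, which we have not seen stated for this problem.
\end{itemize}

Several ingredients are borrowed.
The two identities in Appendix~\ref{app:q} are the easy part of the calculus of \citet{tian2002}, and parity models are the standard witnesses of non-identifiability \citep{shpitser2006}. We prove what we need of both.
Representing sets by labelled paths is familiar from the \emph{label cut} problem, where \citet{jha2002} gave a reduction from hitting set, and \citet{coudert2007} and \citet{zhang2011} proved super-logarithmic hardness.
Layered causal graphs with exponentially many minimal hedges appear in \citet{elahi2024}.

\section{Terminology \& Problem Description}
A \emph{semi-Markovian graph} $\G$ on a vertex set $V$ has directed edges, which form no directed cycle, and bidirected edges.
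Its subgraph induced by $W\subseteq V$ is $\G_{[W]}$.
The \emph{c-components} of a graph are its connected components with respect to bidirected edges.

A \emph{model} compatible with $\G$ has mutually independent exogenous variables and one equation $v=f_v(\mathbf{pa}(v),U_v)$ for each $v\in V$.
Here $v$ takes finitely many values, $\mathbf{pa}(v)$ is its set of parents, and $U_v$ is a set of exogenous variables.
For $v\neq v'$, the sets $U_v$ and $U_{v'}$ are disjoint unless $v\leftrightarrow v'$.
As usual, $f_v$ may ignore some of its arguments.
The model is \emph{positive} if every joint value of $V$ has positive probability.

The intervention $do(A)$ replaces the equations of $A\subseteq V$ by constants.
We write $Q[W]=P(W\mid do(V\setminus W))$, regarded as a function of a joint value of $V$, with $Q[\emptyset]=1$ and $Q[v]=Q[\{v\}]$.
An experiment on $A$ reveals $Q[V\setminus A]$.

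\begin{definition}[Identifiability]
A collection $\bA$ of subsets of $V$ \emph{identifies} $P(S\mid do(T))$ in $\G$ if any two positive compatible models that agree on $Q[V\setminus A]$ for all $A\in\bA$ also agree on $P(S\mid do(T))$.
\end{definition}

\subsection{Problem Description}
The input of the \emph{minimum-cost intervention problem} is a graph $\G$, disjoint sets $S,T\subseteq V$, and costs $\Cost(v)\geq0$.
The task is to find a collection $\bA$ that identifies $P(S\mid do(T))$ and minimizes
\[
\Cost(\bA)=\sum_{A\in\bA}\sum_{a\in A}\Cost(a).
\]
Observation corresponds to $A=\emptyset$ and is free.
In the decision version, the costs and a budget are rational, and one asks whether the optimum is within the budget.

\section{Hardness}
All our hard instances have a query of the form $Q[s]$ for a single vertex $s$.\footnote{The proofs for this section are in Appendix~\ref{app:proofs}.}
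We start from the minimum-weight hitting set problem.

\begin{definition}[MWHS]
An instance consists of a finite set $X$, weights $\omega:X\to\mathbb{R}^{\geq0}$, and non-empty sets $F_1,\dots,F_k\subseteq X$.
A \emph{hitting set} is a subset of $X$ that meets every $F_i$.
The task is to find a hitting set $A$ of least weight $\omega(A)=\sum_{a\in A}\omega(a)$.
\end{definition}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
MWHS reduces in polynomial time to the minimum-cost intervention problem.
The reduction preserves the optimal value and approximation ratios, and it maps unit weights to unit costs.
\end{restatable}

Weighted vertex cover is the case $|F_i|=2$.
Theorem~\ref{thm:main} therefore contains both reductions of \citet{akbari2025}, as well as their result on constant costs.

\begin{restatable}{corollary}{cornp}\label{cor:np}
The decision version of the minimum-cost intervention problem is NP-complete, even with unit costs.
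\end{restatable}

\subsection{The Reduction}\label{sec:reduction}
For each $F_i$, take a directed path on $|F_i|$ new vertices, and label these vertices by the elements of $F_i$ in any order.
Let $\D$ be the disjoint union of the paths, $Y$ its vertex set, and $\lambda:Y\to X$ the labelling.
A \emph{route} is a directed path from a source of $\D$ to a sink of $\D$, possibly with a single vertex.
A hitting set is thus a subset of $X$ that contains a label from every route.

Define $\G$ on $V=X\cup Y\cup\{s\}$ as follows (see Figure~\ref{fig:reduction}).
\begin{itemize}[leftmargin=*]
\item \emph{Directed edges.} Keep the edges of $\D$. Add an edge from every $x\in X$ to every source of $\D$, and from every sink of $\D$ to $s$.
\item \emph{Bidirected edges.} Add $s\leftrightarrow x$ for $x\in X$, and $\lambda(y)\leftrightarrow y$ for $y\in Y$.
\end{itemize}
Extend the labelling by $\lambda(x)=x$ for $x\in X$.
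Set $\Cost(v)=\omega(\lambda(v))$ for $v\neq s$, and $\Cost(s)=1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,thick,every node/.style={inner sep=2pt}]
\node (a) at (0,2) {$a$};
\node (b) at (0,1) {$b$};
\node (c) at (0,0) {$c$};
\node (a1) at (1.8,1.7) {$a_1$};
\node (b1) at (3.3,1.7) {$b_1$};
\node (b2) at (1.8,0.3) {$b_2$};
\node (c2) at (3.3,0.3) {$c_2$};
\node (s) at (4.7,1) {$s$};
\foreach \p/\q in {a/a1,b/a1,c/a1,a/b2,b/b2,c/b2,a1/b1,b2/c2,b1/s,c2/s}
  \draw[->] (\p) -- (\q);
\node (ts) at (9,2.2) {$s$};
\node (ta) at (7.3,1.1) {$a$};
\node (tb) at (9,1.1) {$b$};
\node (tc) at (10.7,1.1) {$c$};
\node (ta1) at (7.3,-0.1) {$a_1$};
\node (tb1) at (8.4,-0.1) {$b_1$};
\node (tb2) at (9.6,-0.1) {$b_2$};
\node (tc2) at (10.7,-0.1) {$c_2$};
\foreach \p/\q in {ts/ta,ts/tb,ts/tc,ta/ta1,tb/tb1,tb/tb2,tc/tc2}
  \draw[<->,dashed,blue] (\p) -- (\q);
\end{tikzpicture}
\caption{The directed edges (left) and the bidirected edges (right) of $\G$ for $F_1=\{a,b\}$ and $F_2=\{b,c\}$. Dropping the subscript of a vertex gives its label.}
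\label{fig:reduction}
\end{figure}

The construction makes sense for any directed acyclic graph $\D$ with vertices labelled by $X$, and the next lemma holds in that generality.

\begin{restatable}{lemma}{lemmain}\label{lem:main}
Let $\G$ be built from a labelled directed acyclic graph $\D$ as in Section~\ref{sec:reduction}.
\begin{enumerate}[label=(\roman*)]
\item If $A\subseteq X$ contains a label from every route, then $\{A\}$ identifies $Q[s]$.
\item If $\bA$ identifies $Q[s]$, then $H=\lambda\big((\bigcup_{A\in\bA}A)\setminus\{s\}\big)$ contains a label from every route.
\end{enumerate}
\end{restatable}

\begin{remark}
Although our proof does not use hedges, they explain the construction quickly.
In the form used by \citet{akbari2025}, a hedge for $Q[s]$ is a set $F\supsetneq\{s\}$ in which every vertex has both a directed and a bidirected path to $s$ inside $F$.
Such a set contains a bidirected neighbour of $s$, that is, an element of $X$.
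The directed path from this element to $s$ puts a whole route in $F$, and each vertex of the route brings in its label, which is its only bidirected neighbour.
Conversely, a route together with its labels and $s$ is a hedge.
\end{remark}

\subsection{Hardness of Approximation}
\citet{akbari2025} combine their reduction with the set cover bound of \citet{feige1998} to exclude a factor $(1-o(1))\ln|V|$, unless NP has quasi-polynomial-time algorithms.
Our graph has $1+|X|+\sum_i|F_i|$ vertices, $k$ fewer than theirs, so that deduction applies to Theorem~\ref{thm:main} as it stands.
A different choice of $\D$ gives a larger factor under a weaker assumption.

\begin{restatable}{corollary}{corapprox}\label{cor:approx}
Fix $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the minimum-cost intervention problem within $2^{\log^{1-\epsilon}|V|}$, and in particular none does so within $O(\log|V|)$.
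This holds even if all costs are $1$ and the bidirected edges form a tree of depth two.
\end{restatable}

This is consistent with the approximation algorithm of \citet{akbari2025}.
Its ratio is logarithmic in the number of hedges it discovers, and it is not guaranteed to run in polynomial time.

\section{Concluding Remarks}
The hardness of minimum-cost intervention design is already visible on graphs where identifying the effect amounts to cutting labelled paths.
On these graphs, both identifiability and its failure can be checked by hand.
\citet{akbari2025} solve the problem for $Q[s]$ in polynomial time when the directed edges and the bidirected edges each form a tree.
Our construction shows that the condition on bidirected edges alone is not enough, even for a polylogarithmic approximation, unless $\mathrm{P}=\mathrm{NP}$.

\begin{thebibliography}{99}
\bibitem[Akbari et~al.(2022)]{akbari2022}
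S.~Akbari, J.~Etesami, and N.~Kiyavash.
Minimum cost intervention design for causal effect identification.
In \emph{ICML}, PMLR 162:258--289, 2022.

\bibitem[Akbari et~al.(2025)]{akbari2025}
S.~Akbari, J.~Etesami, and N.~Kiyavash.
Optimal experiment design for causal effect identification.
\emph{Journal of Machine Learning Research}, 26(28):1--56, 2025.
Our comparisons refer to the preprint, \emph{Experimental design for causal effect identification}, arXiv:2205.02232.

\bibitem[Coudert et~al.(2007)]{coudert2007}
D.~Coudert, P.~Datta, S.~P\'erennes, H.~Rivano, and M.-E.~Voge.
Shared risk resource group: complexity and approximability issues.
\emph{Parallel Processing Letters}, 17(2):169--184, 2007.

\bibitem[Dinur and Safra(2004)]{dinur2004}
I.~Dinur and S.~Safra.
On the hardness of approximating label-cover.
\emph{Information Processing Letters}, 89(5):247--254, 2004.

\bibitem[Elahi et~al.(2024)]{elahi2024}
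S.~Elahi, S.~Akbari, J.~Etesami, N.~Kiyavash, and P.~Thiran.
Fast proxy experiment design for causal effect identification.
In \emph{NeurIPS}, 2024. arXiv:2407.05330.

\bibitem[Feige(1998)]{feige1998}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem[Huang and Valtorta(2006)]{huang2006}
Y.~Huang and M.~Valtorta.
Pearl's calculus of intervention is complete.
In \emph{UAI}, 2006.

\bibitem[Jha et~al.(2002)]{jha2002}
S.~Jha, O.~Sheyner, and J.~Wing.
Two formal analyses of attack graphs.
In \emph{IEEE Computer Security Foundations Workshop}, 2002.

\bibitem[Karp(1972)]{karp1972}
R.~M.~Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem[Kivva et~al.(2022)]{kivva2022}
Y.~Kivva, E.~Mokhtarian, J.~Etesami, and N.~Kiyavash.
Revisiting the general identifiability problem.
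In \emph{UAI}, 2022. arXiv:2206.01081.

\bibitem[Lee et~al.(2019)]{lee2019}
S.~Lee, J.~D.~Correa, and E.~Bareinboim.
General identifiability with arbitrary surrogate experiments.
In \emph{UAI}, 2019.

\bibitem[Shpitser and Pearl(2006)]{shpitser2006}
I.~Shpitser and J.~Pearl.
Identification of joint interventional distributions in recursive semi-Markovian causal models.
In \emph{AAAI}, 2006.

\bibitem[Tian and Pearl(2002)]{tian2002}
J.~Tian and J.~Pearl.
On the testable implications of causal models with hidden variables.
In \emph{UAI}, 2002.

\bibitem[Zhang et~al.(2011)]{zhang2011}
P.~Zhang, J.-Y.~Cai, L.~Tang, and W.~Zhao.
Approximation and hardness results for label cut and related problems.
\emph{Journal of Combinatorial Optimization}, 21(2):192--208, 2011.
\end{thebibliography}

\appendix

\section{Two Identities for $Q$}\label{app:q}
Fix a positive model and a joint value of $V$.
By acyclicity, $Q[W]$ is the probability that this joint value satisfies the equations of all $v\in W$.
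Hence $Q[W]\geq Q[V]>0$.
The event in question depends only on $\bigcup_{v\in W}U_v$, so independence gives
\begin{equation}\label{eq:product}
Q[W\cup W']=Q[W]\,Q[W']
\end{equation}
whenever $W$ and $W'$ are disjoint and no bidirected edge joins them.
If $R\subseteq W$ and no directed edge goes from $W\setminus R$ to $R$, then after $do(V\setminus W)$ a further intervention on $W\setminus R$ leaves $R$ unchanged.
Thus $Q[R]$ is a marginal of $Q[W]$:
\begin{equation}\label{eq:sum}
Q[R]=\sum_{W\setminus R}Q[W].
\end{equation}

\begin{observation}\label{obs:one}
If $v\in W$ has no bidirected edge to any of its ancestors in $\G_{[W]}$, then $Q[W]$ determines $Q[v]$.
\end{observation}
\begin{proof}
Let $R$ be the set of ancestors of $v$ in $\G_{[W]}$, excluding $v$.
By \eqref{eq:sum}, $Q[W]$ determines $Q[R\cup\{v\}]$ and $Q[R]$.
By \eqref{eq:product}, their ratio is $Q[v]$.
\end{proof}

\section{Proofs}\label{app:proofs}

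\lemmain*
\begin{proof}
(i) Let $B=\{y\in Y:\lambda(y)\in A\}$ and $W=V\setminus(A\cup B)$.
A vertex $b\in B$ has no bidirected edge in $\G_{[V\setminus A]}$.
So $Q[V\setminus A]$ determines each $Q[b]$ by Observation~\ref{obs:one}, and by \eqref{eq:product} it determines
\[
Q[W]=Q[V\setminus A]\Big/\prod_{b\in B}Q[b].
\]
Every directed path from $X$ to $s$ contains a route, and therefore meets $B$.
Hence no ancestor of $s$ in $\G_{[W]}$ lies in $X$, whereas all bidirected neighbours of $s$ do.
By Observation~\ref{obs:one}, $Q[W]$ determines $Q[s]$.

\medskip
(ii) Suppose the label set $L$ of a route $y_1\to\dots\to y_m$ is disjoint from $H$.
Then no member of $\bA$ meets $K=L\cup\{y_1,\dots,y_m\}$.
We define two compatible models with binary variables and addition modulo $2$.
Put a fair exogenous bit $u_x$ on the edge $s\leftrightarrow x$ for each $x\in L$, and a fair bit $w_j$ on each edge $\lambda(y_j)\leftrightarrow y_j$.
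Give $s$ a private bit $e$ with $P(e=1)=1/3$.
In both models, each vertex outside $K\cup\{s\}$ equals a private fair bit, and
\[
x=u_x+\sum_{j:\,\lambda(y_j)=x}w_j\quad(x\in L),\qquad
y_1=w_1+\sum_{x\in L}x,\qquad
y_j=w_j+y_{j-1}\quad(j>1).
\]
The models differ only at $s$:
\[
M_1:\ s=e,\qquad\qquad M_2:\ s=e+y_m+\sum_{x\in L}u_x.
\]
As long as no vertex of $K$ is intervened on, each $w_j$ enters $y_m$ twice, so $y_m=\sum_{x\in L}u_x$ and the two equations for $s$ return the same value.
The models therefore agree observationally and under every experiment in $\bA$, including those that intervene on $s$.

Both models are positive.
Indeed, the $|K|$ observed bits on $K$ determine first the $w_j$ and then the $u_x$, which are $|K|$ independent fair bits. So the bits on $K$ are jointly uniform, and every other variable equals its own non-degenerate private bit.

Under $do(V\setminus\{s\})$, however, $y_m$ is constant and $\sum_{x\in L}u_x$ is a fair bit.
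The probability of $s=1$ is then $1/3$ in $M_1$ and $1/2$ in $M_2$.
Thus $\bA$ does not identify $Q[s]$.
\end{proof}

\thmmain*
\begin{proof}
Let $\D$ have one path for each $F_i$, and take the query $Q[s]$.
The construction takes polynomial time, and $\Cost\equiv1$ if $\omega\equiv1$.
By Lemma~\ref{lem:main}(i), a hitting set $A$ gives an identifying collection $\{A\}$ of cost $\omega(A)$.
By Lemma~\ref{lem:main}(ii), an identifying collection $\bA$ gives a hitting set $H$.
Each $x\in H$ is the label of an intervened vertex, whose cost is $\omega(x)$, so $\omega(H)\leq\Cost(\bA)$.
The optimal values are therefore equal, and the map $\bA\mapsto H$ does not worsen the approximation ratio.
\end{proof}

\cornp*
\begin{proof}
Unweighted hitting set is NP-hard \citep{karp1972}, so Theorem~\ref{thm:main} gives hardness.

Membership in NP concerns arbitrary graphs, and here, like \citet{akbari2025}, we use the published identification test.
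Let $S'$ consist of $S$ and its ancestors in $\G_{[V\setminus T]}$.
By \citet[Propositions 3 and 4, Theorem 1]{kivva2022}, $\bA$ identifies $P(S\mid do(T))$ if and only if, for each c-component $S_j$ of $\G_{[S']}$, there is an $A\in\bA$ disjoint from $S_j$ such that $Q[S_j]$ is identifiable from observation in $\G_{[V\setminus A]}$.
The last condition is decidable in polynomial time \citep{shpitser2006}.
Keeping one such $A$ for each $S_j$ does not increase the cost, and leaves a certificate of at most $|V|$ sets.
\end{proof}

\corapprox*
\begin{proof}
Consider monotone formulas
\[
\Phi=\bigwedge_{i=1}^k\ \bigvee_{j=1}^{m_i}\ \bigwedge_{x\in L_{ij}}x,
\]
where $m_i\geq1$ and the $L_{ij}$ are non-empty sets of variables. Put $X=\bigcup_{i,j}L_{ij}$ and $N=\sum_{i,j}|L_{ij}|$.
The problem MMSA$_3$ asks for a satisfying assignment with the fewest true variables.
\citet{dinur2004} proved that it is NP-hard to approximate within $2^{\log^{1-\delta}N}$, for every fixed $0<\delta<1$.

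Let $\D$ have a vertex $(i,j,x)$ with label $x$ for each $x\in L_{ij}$, and all edges of the form $(i,j,x)\to(i,j+1,x')$.
A route is a choice of an index $i$ and of one variable from each of $L_{i1},\dots,L_{im_i}$.
Hence some route has no label in $A\subseteq X$ if and only if, for some $i$, no $L_{ij}$ is contained in $A$.
In other words, $A$ contains a label from every route exactly when the assignment with true set $A$ satisfies $\Phi$.

Take $\omega\equiv1$.
As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:main} turns an approximation of the minimum-cost intervention for $Q[s]$ into an approximation for $\Phi$ with the same ratio.
Finally, $|V|\leq2N+1$, so $2^{\log^{1-\epsilon}|V|}\leq2^{\log^{1-\epsilon/2}N}$ for all large $N$.
Taking $\delta=\epsilon/2$ completes the proof.
\end{proof}

\end{document}
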